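# Approximate Controllability of Fractional Nonlocal Multi-Delay Systems with Noncompact Semigroups and Bounded Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semilinear systems of order $0<\alpha<1$ in a Banach space, with a fractional nonlocal condition and several absolutely continuous delays in the control. The semigroup is arbitrary. Each nonlinear term is the sum of a bounded Lipschitz function of delayed states and a compact functional of the trajectory. Among the terminal times at which the control delays have distinct values and nonzero derivatives, almost every one has the following property: the semilinear system is approximately controllable if and only if the linear system is, and if and only if a Kalman-type condition holds. This condition involves neither the order, nor the time, nor the delays. Counterexamples show that the result fails for $\alpha=1$, that both restrictions on the delays are needed, and that exceptional times occur even for $C^\infty$ delays.

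## 1. Introduction

The object of this paper is the control system

$$
{}^{C}D^{\alpha}_{t}u(t)+Au(t)=F(t,W_\delta(t))+F_c(t,u)+V_\sigma(t),\qquad t\in J=[0,a], \tag{1.1}
$$

together with the fractional nonlocal condition

$$
{}^{L}D^{1-\alpha}_{t}[u(0)-u_0]=h(t,W_\delta(t))+h_c(t,u), \tag{1.2}
$$

where $0<\alpha<1$ and

$$
W_\delta(t)=\big(u(\delta_1(t)),\dots,u(\delta_p(t))\big),\qquad V_\sigma(t)=\sum_{j=1}^q B_j\mu(\sigma_j(t)).
$$

Here $-A$ generates a $C_0$-semigroup $Q$ on a Banach space $X$, the control $\mu$ takes values in a Banach space $U$, and $B_j\in\mathcal L(U,X)$. The maps $F,h$ are Lipschitz. The maps $F_c,h_c$ have a compactness property and may depend on the whole trajectory.

Debbouche and Torres [6] introduced this class of problems. Their main theorem says that approximate controllability passes from the linear system to the semilinear one when $X$ is a Hilbert space, the nonlinear terms are bounded, and $Q(t)$ is compact for $t>0$. Their estimates require $\alpha>1/2$. Compactness excludes, for instance, diffusion on the whole space and transport.

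Related work treats Banach spaces [15], resolvent families [7], weaker conditions on the nonlocal term [16], and finite-approximate controllability, where finitely many coordinates of the target are reached exactly [17]. These results also rely on compactness. Lipschitz nonlinearities are usually handled through additional range conditions on the control operator; see [18, 14]. Semilinear systems with several control delays are studied in finite dimension in [12, 2].

The closest earlier idea that avoids compactness is to let the system run freely and to steer it only on a short final interval, where a bounded nonlinearity has little effect; see Bashirov and Ghahramanlou [4], and Henríquez and Pinaud [11] with the references there. Fractional solution operators are analytic in time [3], a fact exploited for linear control in [9]. Together these two ideas settle the case of one undelayed input and a causal nonlinearity, and we claim no novelty for that case.

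With several delays the short-interval method breaks down. The values of $\mu$ that enter through $B_j$ near time $a$ also enter through other channels at earlier times, which we call *echoes*. Each echo leaves a large trace in the memory of the system. The nonlinear terms then change by an amount that is not small.

We show that all these traces can be erased simultaneously, using values of $\mu$ that reach the $j$-th channel only after time $a$. This can fail only if some analytic relation between the delays holds just after $a$ but not just before it. Frisch's theorem on Noetherian rings of analytic functions shows that such times are rare.

Call $a$ *separated* if the numbers $\sigma_j(a)$ are distinct and the derivatives $\sigma_j'(a)$ exist and are nonzero. Our main result (Theorems 3.3 and 3.5) implies the following.

> Let the $\sigma_j$ be absolutely continuous, with $0\le\sigma_j(t)\le t$, and let the $\delta_i$ be Borel, with $0\le\delta_i(t)\le t$. For almost every separated time $a$, every $C_0$-semigroup, all bounded Lipschitz $F,h$, and all $F_c,h_c$ as in (H$_4$) below, the system (1.1)–(1.2) is approximately controllable if and only if its linear part is, and if and only if
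> $$\operatorname{span}\{Q(\theta)B_j\xi:\ \theta>0,\ \xi\in U,\ 1\le j\le q\}\ \text{ is dense in }X. \tag{C}$$

The controls are smooth, are supported near the $q$ points $\sigma_j(a)$, and give finite-approximate controllability. Boundedness is required only in those arguments of $F,h$ that come near an echo or the terminal time. When $F=h=0$, the passage from the linear to the semilinear system holds at every time $a$, which recovers the theorem of [6] (Corollary 3.6).

Section 2 collects definitions and linear results. Section 3 proves existence and controllability. Section 4 gives an application and three counterexamples.

## 2. Preliminaries

All spaces are real. We write $|\cdot|$ for Lebesgue measure and $I^\nu$ for the Riemann–Liouville integral of order $\nu>0$. By Hölder's inequality,

$$
\varphi_n\to0\ \text{ boundedly and a.e. on }J\quad\Longrightarrow\quad I^\nu\varphi_n\to0\ \text{ uniformly on }J. \tag{2.1}
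$$

To allow derivatives of the state in $F$, we fix a Banach space $Y$, continuously embedded in $X$, such that $Q$ restricts to a $C_0$-semigroup on $Y$ and

$$
\|Q(t)\|_{\mathcal L(X,Y)}\le Mt^{-\kappa}e^{\omega t}\qquad(t>0)
$$

for some $0\le\kappa<1$ and $\omega\geq0$. The choice $Y=X$, $\kappa=0$ is always available. Operators $A_i\in\mathcal L(Y,X)$ acting on the delayed states are absorbed into $F$. Unmarked norms of states are those of $Y$, and $\beta=\alpha(1-\kappa)$.

Let $\zeta_\alpha$ be the Wright probability density on $(0,\infty)$, and put

$$
S(t)=\int_0^\infty\zeta_\alpha(\theta)Q(t^\alpha\theta)\,d\theta,\qquad
P(t)=\alpha t^{\alpha-1}\int_0^\infty\theta\zeta_\alpha(\theta)Q(t^\alpha\theta)\,d\theta. \tag{2.2}
$$

We set $P(t)=0$ for $t\le0$. Recall that $\int_0^\infty\zeta_\alpha(\theta)e^{x\theta}d\theta=E_\alpha(x)$, the Mittag-Leffler function, and that the Laplace transform of $P$ is $(\lambda^\alpha+A)^{-1}$ for large $\lambda$; see [3, 21]. In particular, there is $M_0$ such that

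$$
\|S(t)\|_{\mathcal L(Y)}\le M_0,\qquad \|P(t)\|_{\mathcal L(X,Y)}\le M_0\frac{t^{\beta-1}}{\Gamma(\beta)}\qquad(0<t\le a).
$$

A *control* is a function $\mu\in C(J,U)$. For $u_0\in Y$ and $u\in C(J,Y)$, define

$$
\begin{aligned}
(L\mu)(t)&=\int_0^tP(t-s)V_\sigma(s)\,ds,\\
(Nu)(t)&=S(t)\big[u_0+I^{1-\alpha}h(\cdot,W_\delta(\cdot))(t)\big]+\int_0^tP(t-s)F(s,W_\delta(s))\,ds,\\
(N_cu)(t)&=S(t)\,I^{1-\alpha}h_c(\cdot,u)(t)+\int_0^tP(t-s)F_c(s,u)\,ds.
\end{aligned}
$$

**Definition 2.1.** A *mild solution* of (1.1)–(1.2) is a function $u\in C(J,Y)$ with $u=Nu+N_cu+L\mu$.

This is the interpretation of (1.2) used in [6]. The constant $v_0$ of that paper is included in $u_0$.

**Definition 2.2.** The system is *approximately controllable* on $J$ if the final values $u(a)$ of its mild solutions, over all controls, are dense in $Y$. For the linear system this means that the vectors $(L\mu)(a)$ are dense in $Y$.

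The span in (C) is invariant under $Q$. Moreover, $Q(\theta):X\to Y$ is bounded, and $Q(\theta)\to I$ strongly in both spaces as $\theta\to0$. Hence this span is dense in $X$ if and only if it is dense in $Y$.

The next lemma is standard; compare [3].

**Lemma 2.3.** *After complexification, $P:(0,\infty)\to\mathcal L(X,Y)$ extends holomorphically to a sector around $(0,\infty)$. If $x\in X$, $y^*\in Y^*$, and $y^*P(t)x=0$ for uncountably many $t>0$, then $y^*Q(\theta)x=0$ for all $\theta>0$.*

*Proof.* The resolvent $(z+A)^{-1}$ is holomorphic and bounded in $\mathcal L(X,Y)$ on $\operatorname{Re}z>\omega+1$. Fix $\pi/2<\phi<\min\{\pi,\pi/(2\alpha)\}$. For large $R$, the function $\lambda^{-1}(\lambda^\alpha+A)^{-1}$ is then holomorphic and $O(|\lambda-R|^{-1})$ on $|\arg(\lambda-R)|<\phi$. Any such function is the Laplace transform of a function holomorphic on $|\arg t|<\phi-\pi/2$ [1, Theorem 2.6.1]. Here that function is $\int_0^tP$, and differentiation gives the first assertion.

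In the second assertion, analyticity gives $y^*P(\cdot)x\equiv0$. Thus $y^*(z+A)^{-1}x=0$ for all large $z$. Uniqueness of the Laplace transform finishes the proof. ∎

**Lemma 2.4.** *If the linear system is approximately controllable, then (C) holds. The converse is true if the $\sigma_j$ are continuous and nondecreasing, $0\le\sigma_j(t)\le t$, and the values $\sigma_j(a)$ are positive and distinct.*

*Proof.* By (2.2), $(L\mu)(a)$ lies in the closure of the span in (C). This proves the first assertion.

For the converse, order the values $s_j=\sigma_j(a)$ so that $s_1>\dots>s_q>s_{q+1}:=0$. Let $y^*$ annihilate every $(L\mu)(a)$. Fix $\xi\in U$ and put $g_j(r)=y^*P(a-r)B_j\xi$. Testing with $\mu=f\xi$, $f\in C(J)$, shows that the images of the measures $g_j(r)\,dr$ on $J$ under the maps $\sigma_j$ sum to zero.

Suppose $g_1=\dots=g_{j-1}=0$, and let $s_{j+1}<s<s_j$. Evaluating the sum on $(s,a]$ gives $\int_{r(s)}^ag_j=0$, where $r(s)=\max\{r\in J:\sigma_j(r)=s\}$. The analytic function $r\mapsto\int_r^ag_j$ therefore has uncountably many zeros in $(0,a)$, so $g_j=0$. By induction all $g_j$ vanish. Lemma 2.3 and (C) give $y^*=0$. ∎

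We now describe the terminal times covered by the main theorem. The delays are given on $[0,\infty)$, with $\sigma_j$ locally absolutely continuous and $\delta_i$ Borel.

**Definition 2.5.** Fix $T>0$. A compact set $\Sigma\subset\mathbb R$ is a *chart* if there are finitely many indices $i_k$ and continuous *branches* $t_k:\Sigma\to(0,T)$ such that:

1. for each $s\in\Sigma$, the pairs $(i_k,t_k(s))$ list without repetition all pairs $(i,t)$ with $t\in[0,T]$ and $\sigma_i(t)=s$;
2. each $d_k(s)=|\sigma_{i_k}'(t_k(s))|$ exists, is positive, and is continuous on $\Sigma$.

We write $\gamma(s)=\big(t_k(s),1/d_k(s)\big)_k$.

Each branch is injective, hence a homeomorphism onto its image. Once a branch $t_0$ has been selected, we put

$$
\Sigma(r,r')=\{s\in\Sigma:\ r<t_0(s)<r'\}.
$$

The *echo set* of $a$ is

$$
E=\{t\in J:\ \sigma_i(t)=\sigma_j(a)\text{ for some }i,j\}.
$$

It contains $a$.

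**Definition 2.6.** A separated time $a$ is *regular* if, for some $T>a$ and each $j$, the level $s_j=\sigma_j(a)$ lies in a chart $\Sigma$ for which the following hold. Here $t_0$ is the branch with $(i_0,t_0(s_j))=(j,a)$.

- **(R$_1$)** $|\Sigma(a-\eta,a)|>0$ for every $\eta>0$.
- **(R$_2$)** If $G$ is real-analytic near $\gamma(s_j)$ and $G\circ\gamma=0$ a.e. on $\Sigma(a,a+\eta)$ for some $\eta>0$, then $G\circ\gamma=0$ a.e. on $\Sigma(a-\eta',a)$ for some $\eta'>0$.
- **(R$_3$)** $|\{t\in J:\delta_i(t)\in E\}|=0$ for every $i$.

Regularity depends only on the delays. At a regular time, $E$ is finite.

Besides Schauder's fixed point theorem, we use three known results.

**Area formula** [13, Chapter 3]. If $\sigma$ is absolutely continuous on $[0,T]$ and $\varphi\ge0$ is Borel, then $s\mapsto\sum_{\sigma(t)=s}\varphi(t)$ is measurable and

$$
\int_0^T\varphi\,|\sigma'|\,dt=\int_{\mathbb R}\sum_{\sigma(t)=s}\varphi(t)\,ds. \tag{2.3}
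$$

**Frisch's theorem** [8, 20]. If a compact semianalytic set in $\mathbb C^n$ has a basis of Stein neighbourhoods, then the ring of germs of holomorphic functions along it is Noetherian. This applies to every compact box in $\mathbb R^n$.

**Benyamini–Sternfeld theorem** [5]. In an infinite-dimensional normed space, the unit sphere is a Lipschitz retract of the closed unit ball.

## 3. Main results

We first solve (1.1)–(1.2) for a given control. We then show that almost all separated times are regular, and prove controllability at regular times. The hypotheses are as follows.

**(H$_1$)** The $\sigma_j:[0,\infty)\to[0,\infty)$ are locally absolutely continuous, with $\sigma_j(t)\le t$. The $\delta_i:[0,\infty)\to[0,\infty)$ are Borel, with $\delta_i(J)\subset J$.

**(H$_2$)** The maps $F:J\times Y^p\to X$ and $h:J\times Y^p\to Y$ are strongly measurable in $t$, and $F(\cdot,0)$, $h(\cdot,0)$ are bounded. There are $\ell_i,\ell_i'\ge0$ and $R_i\in(0,\infty]$ such that

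$$
\begin{aligned}
\|F(t,x)-F(t,y)\|_X&\le\sum_i\ell_i\min\{R_i,\|x_i-y_i\|\},\\
\|h(t,x)-h(t,y)\|&\le\sum_i\ell_i'\min\{R_i,\|x_i-y_i\|\}.
\end{aligned}
$$

**(H$_3$)** The operator $K\varphi=M_0\sum_i(\ell_iI^\beta+\ell_i'I^{1-\alpha})(\varphi\circ\delta_i)$ on $C(J)$ has spectral radius less than $1$.

**(H$_4$)** The maps $F_c:J\times C(J,Y)\to X$ and $h_c:J\times C(J,Y)\to Y$ are bounded, strongly measurable in $t$, and continuous in $u$. For each $\theta>0$, $Q(\theta)$ maps their ranges to relatively compact subsets of $X$.

Bounded maps that are Lipschitz uniformly in $t$ satisfy the inequalities in (H$_2$) with all $R_i$ finite.

Hypothesis (H$_3$) is automatic if $\delta_i(t)\le t$ for all $i$. Indeed, for the norm $\sup_te^{-\lambda t}|\varphi(t)|$ we then have

$$
\|K\|\le M_0\sum_i(\ell_i\lambda^{-\beta}+\ell_i'\lambda^{\alpha-1}),
$$

which is less than $1/2$ for large $\lambda$. Fixing such a $\lambda$, we see that (H$_3$) persists when noncausal arguments with small enough constants are added.

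**Lemma 3.1.** *Under (H$_1$)–(H$_4$):*

1. *$I-N$ is a bijection of $C(J,Y)$, and $\Phi=(I-N)^{-1}$ is Lipschitz;*
2. *$N_c$ is continuous and has relatively compact range in $C(J,Y)$.*

*Proof.* (1) The function $w=\sum_{n\ge0}K^n1$ satisfies $w\ge1$ and $Kw=w-1\le(1-1/\|w\|_\infty)w$. By (H$_2$),

$$
\|(Nu-Nv)(t)\|\le\big(K\|u(\cdot)-v(\cdot)\|\big)(t).
$$

So $N$ is a contraction for the equivalent norm $\sup_t\|u(t)\|/w(t)$, and (1) follows.

(2) Continuity follows from (2.1). Let $D\subset X$ and $D'\subset Y$ be the closed absolutely convex hulls of the ranges of $F_c$ and $h_c$. Since $Q(\theta)=Q(\theta/2)^2$, the sets $Q(\theta)D$ and $Q(\theta)D'$ are relatively compact in $Y$.

Fix $\eta>0$. Deleting the part $\theta<\theta_0$ of the integrals (2.2) changes $P(t)x$, $x\in D$, and $S(t)x$, $x\in D'$, by an amount tending to zero with $\theta_0$, uniformly in $x$ and $t\in[\eta,a]$. What remains is the image of $Q(\eta^\alpha\theta_0)x$ under a bounded operator $Y\to C([\eta,a],Y)$. Therefore

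$$
\{P(\cdot)x:x\in D\}\ \text{ and }\ \{S(\cdot)x:x\in D'\}\ \text{ are relatively compact in }C([\eta,a],Y). \tag{3.1}
$$

The functions $I^{1-\alpha}h_c(\cdot,u)$ are uniformly Hölder continuous, and their values at $t$ lie in $t^{1-\alpha}D'/\Gamma(2-\alpha)$. By (3.1), the first terms of $N_cu$ form an equicontinuous, pointwise relatively compact family on $[\eta,a]$. On $[0,\eta]$ they are uniformly $O(\eta^{1-\alpha})$.

The second term is $v(t)=\int_0^tP(r)F_c(t-r,u)\,dr$. Up to an error $O(\eta^\beta)$, its values lie in $a$ times the closed absolutely convex hull of $\bigcup_{\eta\le r\le a}P(r)D$, which is compact. Also,

$$
\|v(t+\tau)-v(t)\|\le C\tau^\beta+\int_0^a\|P(r+\tau)-P(r)\|_{\mathcal L(X,Y)}\,dr\ \sup_{x\in D}\|x\|_X .
$$

The right side tends to zero with $\tau$, by Lemma 2.3 and dominated convergence. The Arzelà–Ascoli theorem gives (2). ∎

From now on, $\Lambda$ is a Lipschitz constant of $\Phi$ for the supremum norm, and $\Omega$ is the closed convex hull of the range of $N_c$. The set $\Omega$ is compact.

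**Theorem 3.2.** *Under (H$_1$)–(H$_4$), every control has a mild solution. The solution is unique if $F_c=h_c=0$.*

*Proof.* Mild solutions are the solutions of $u=\Phi(N_cu+L\mu)$, which gives uniqueness when $N_c=0$. By Schauder's theorem, $k\mapsto N_c\Phi(k+L\mu)$ has a fixed point $k\in\Omega$. Then $u=\Phi(k+L\mu)$ is a mild solution. ∎

**Theorem 3.3.** *Let the $\sigma_j$ be as in (H$_1$), and let the $\delta_i$ be Borel.*

1. *Almost every separated time is regular.*
2. *Suppose that for every $T$ there is a finite set $Z$ such that each $\sigma_i$ is $C^1$, with nonzero derivative, near every $t\in[0,T]$ with $\sigma_i(t)\notin Z$. Then all but countably many separated times are regular.*
3. *Let $a$ be separated and satisfy (R$_3$). Suppose that each $\sigma_i$ is real-analytic, with nonzero derivative, near every $t\in J$ with $\sigma_i(t)\in\{\sigma_1(a),\dots,\sigma_q(a)\}$. Then $a$ is regular.*

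*Proof.* For (1) and (2) it suffices to fix $T$ and consider $a<T$.

*Step 1. For a given chart $\Sigma$ and branch $t_0$, condition (R$_2$) fails at only countably many $a\in t_0(\Sigma)$.*

Suppose it fails at $a=t_0(s_0)$, for the function $G$. Choose a compact box $\mathcal B$ with rational vertices, containing $\gamma(s_0)$ in its interior, such that $G$ is analytic near $\mathcal B$. Choose rationals $r_1<a<r_2$ such that $\gamma(\Sigma(r_1,r_2))\subset\mathcal B$ and $G\circ\gamma=0$ a.e. on $\Sigma(a,r_2)$.

In the ring $\mathcal O(\mathcal B)$ of holomorphic germs along $\mathcal B$, consider the ideals

$$
\mathfrak a_r=\{H:\ H\circ\gamma=0\text{ a.e. on }\Sigma(r,r_2)\},\qquad r_1<r<r_2 .
$$

They increase with $r$. Call $r$ a *jump* if $\mathfrak a_{r'}\ne\mathfrak a_r$ for all $r'\in(r_1,r)$. The point $a$ is a jump, since $G\in\mathfrak a_a\setminus\mathfrak a_{r'}$ for all such $r'$.

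Let $r$ be any jump. By Frisch's theorem, the chain $\{\mathfrak a_{r'}:r'<r\}$ has a largest element. It is therefore constant on some interval $(r'',r)$, and this interval contains no jump. Distinct jumps give disjoint intervals, so there are countably many jumps. There are also only countably many triples $(\mathcal B,r_1,r_2)$. This proves Step 1.

*Step 2. For a given chart and branch, (R$_1$) holds at $t_0(s)$ for almost every $s\in\Sigma$.*

Let $O$ be the union of all intervals $(r,r')$ with $|\Sigma(r,r')|=0$. Countably many of them cover $O$, so $t_0^{-1}(O)$ is null. If (R$_1$) fails at $a$, then either $a\in O$ or $a$ is one of the countably many right endpoints of components of $O$.

*Step 3. Countably many charts cover almost all of $\mathbb R$.*

Let $D_i$ be the Borel set of points of $(0,T)$ at which $\sigma_i$ has a finite nonzero derivative. Apply (2.3) with $\varphi=1$, and with $\varphi$ the indicator of $[0,T]\setminus D_i$. We find that, for almost every $s$, each set $\sigma_i^{-1}(s)\cap[0,T]$ is finite and contained in $D_i$.

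The number of its points in $[0,r]$ is measurable in $s$, for each $r$. Hence its cardinality, its $k$-th smallest point, and the value of $|\sigma_i'|$ at that point are measurable in $s$. By Lusin's theorem, almost all of $\mathbb R$ is a countable union of compact sets on which the cardinalities are constant and the other functions are continuous. These sets are charts.

*Step 4. Conclusion.*

Only countably many points $e$ satisfy $|\delta_i^{-1}(e)\cap[0,T]|>0$ for some $i$. Their images under the $\sigma_j$ form a countable set $Z_0$. If $E$ is finite and no $\sigma_j(a)$ lies in $Z_0$, then (R$_3$) holds.

Together with Steps 1–3, this yields a Borel null set $Z_1$ such that a separated $a<T$ is regular whenever no $\sigma_j(a)$ lies in $Z_1$. Formula (2.3) with $\varphi=1_{Z_1}\circ\sigma_j$ shows that $D_j\cap\sigma_j^{-1}(Z_1)$ is null. This proves (1).

For (2), add $0$ and the values $\sigma_i(T)$ to $Z$. By compactness and the inverse function theorem, every $s\notin Z$ is interior to an interval that is a chart. The interiors of countably many such charts cover $\mathbb R\setminus Z$, and (R$_1$) holds at all their interior points. By Step 1 we can take $Z_1$ countable. Each level has countably many preimages in $D_j$, since these preimages are isolated. This proves (2).

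For (3), note that $\sigma_j(a)>0$, because $\sigma_j\ge0$ and $\sigma_j'(a)\ne0$. Since $a$ is separated, we can choose $T>a$ so that no $\sigma_i$ takes a value $\sigma_j(a)$ on $(a,T]$. A small interval around $\sigma_j(a)$ is then a chart on which $\gamma$ is analytic. Condition (R$_1$) is clear, and (R$_2$) follows from the identity theorem. ∎

The next lemma erases the echoes. It steers the linear system close to any target along a trajectory that is small away from the finite set $E$.

**Lemma 3.4.** *Let $a$ be regular and let (C) hold. For every $y\in Y$ and $\eta>0$ there is a $C^\infty$ control $\mu$, supported within distance $\eta$ of $\{\sigma_1(a),\dots,\sigma_q(a)\}$, such that*

$$
\|(L\mu)(a)-y\|\le\eta,\qquad \|(L\mu)(t)\|\le\eta\quad\text{for }t\in J\text{ with }\operatorname{dist}(t,E)\ge\eta .
$$

*Proof.* The vectors $y$ for which this holds for every $\eta$ form a closed subspace of $Y$. It therefore suffices to treat $y=Q(\theta)B_j\xi$ and small $\eta$.

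Take $s_j$, $\Sigma$ and $t_0$ from Definition 2.6, and put $e_k=t_k(s_j)$. Then $e_0=a$. Since $a$ is separated, $e_k\neq a$ for $k\ne0$. Number the branches so that $e_1,\dots,e_m<a$ and $e_k>a$ for $k>m$; possibly $m=0$. We may assume $\eta<a-e_k$ for $1\le k\le m$, and we put $J_k=[e_k+\eta,a]$.

Choose $0<\rho<\eta/2$ so small that, on $\Sigma'=\Sigma\cap[s_j-\rho,s_j+\rho]$,

$$
|t_k-e_k|<\eta/2\quad(0\le k\le m),\qquad t_k>a\quad(k>m).
$$

Let $f$ be a bounded Borel function vanishing outside $\Sigma'$. The formula defining $L(f\xi)$ still makes sense, and (2.3) gives, for $t\in J$,

$$
L(f\xi)(t)=\sum_{k=0}^mb_k(t),\qquad b_k(t)=\int_{\Sigma'}P(t-t_k(s))B_{i_k}\xi\,\frac{f(s)}{d_k(s)}\,ds. \tag{3.2}
$$

Notice that $b_k(t)=0$ for $t\le e_k-\eta$. Define the linear map

$$
\mathcal Tf=\big(b_0(a),\,b_1|_{J_1},\dots,b_m|_{J_m}\big)\in Y\times\prod_{k=1}^mC(J_k,Y).
$$

We claim that $(y,0,\dots,0)$ lies in the closure of its range.

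Let the continuous functional $(y^*,\psi_1,\dots,\psi_m)$ annihilate that range, and put

$$
g_0(r)=y^*P(a-r)B_j\xi,\qquad g_k(r)=\psi_k\big(P(\cdot-r)B_{i_k}\xi\big)\quad(1\le k\le m).
$$

By Lemma 2.3, for $k\geq1$ the function $g_k$ is analytic on $|r-e_k|<\eta$. The function $g_0$ vanishes for $r\ge a$. Since $f$ is arbitrary,

$$
\frac{g_0(t_0(s))}{d_0(s)}+\sum_{k=1}^m\frac{g_k(t_k(s))}{d_k(s)}=0\qquad\text{for a.e. }s\in\Sigma'. \tag{3.3}
$$

The sum over $k\ge1$ equals $G(\gamma(s))$ for a function $G$ analytic near $\gamma(s_j)$. Where $t_0(s)>a$, the first term of (3.3) is zero, so $G\circ\gamma=0$ a.e. there. By (R$_2$), $G\circ\gamma=0$ a.e. on some set $\Sigma(a-\eta',a)\subset\Sigma'$. By (3.3), $g_0\circ t_0=0$ a.e. on that set.

That set has positive measure by (R$_1$), and $t_0$ is injective. Thus $g_0$ has uncountably many zeros in $(0,a)$. Lemma 2.3 gives $y^*y=0$, and the claim follows from the Hahn–Banach theorem.

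Choose $f$ with

$$
\|b_0(a)-y\|+\sum_{k=1}^m\sup_{J_k}\|b_k\|\le\eta/2 .
$$

Every $J_k$ contains $a$. If $\operatorname{dist}(t,E)\ge\eta$, then $b_0(t)=0$, and for each $k\ge1$ either $b_k(t)=0$ or $t\in J_k$. So $f\xi$ satisfies both required bounds with $\eta/2$ on the right.

Finally, let $\nu$ be the sum of the images of Lebesgue measure on $J$ under the $\sigma_i$. Choose uniformly bounded $f_n\in C_c^\infty(s_j-\eta,s_j+\eta)$ converging to $f$ $\nu$-almost everywhere. By (2.1), $L(f_n\xi)\to L(f\xi)$ uniformly on $J$. Take $\mu=f_n\xi|_J$ with $n$ large. ∎

**Theorem 3.5.** *Assume (H$_1$)–(H$_4$), and let $a$ be regular. For each $i$ with $R_i=\infty$, assume $\overline{\delta_i(J)}\cap E=\emptyset$.*

*Suppose that (C) holds, as it does when the linear system is approximately controllable. Then, for all $z\in Y$, $\varepsilon>0$ and $\Pi\in\mathcal L(Y,\mathbb R^n)$, there are a $C^\infty$ control, supported within distance $\varepsilon$ of $\{\sigma_1(a),\dots,\sigma_q(a)\}$, and a corresponding mild solution $u$ such that*

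$$
\|u(a)-z\|\le\varepsilon,\qquad \Pi u(a)=\Pi z. \tag{3.4}
$$

*If all $R_i$ are finite, the following are equivalent: approximate controllability of (1.1)–(1.2); approximate controllability of the linear system; condition (C).*

*Proof.* *Step 1. A perturbation estimate.* For $b\in C(J,Y)$, put

$$
[b]=M_0\sum_i\Big\|(\ell_iI^\beta+\ell_i'I^{1-\alpha})\min\{R_i,\|b(\delta_i(\cdot))\|\}\Big\|_\infty .
$$

This quantity is subadditive, and $[cb]\le\max\{1,|c|\}[b]$ for $c\in\mathbb R$. By (H$_2$), $\|N(u+b)-Nu\|_\infty\le[b]$ for every $u$. Hence, for $k\in C(J,Y)$, we have $(I-N)(\Phi(k)+b)=k+b+e$ with $\|e\|_\infty\le[b]$. Applying $\Phi$ gives

$$
\|\Phi(k+b)-\Phi(k)-b\|_\infty\le\Lambda[b]. \tag{3.5}
$$

*Step 2. Controls that hardly affect the Lipschitz terms.* Given $y\in Y$, let $\mu_\eta$ be the control of Lemma 3.4, and let $\eta\to0$. If $R_i<\infty$, then $\min\{R_i,\|(L\mu_\eta)(\delta_i(t))\|\}\to0$ boundedly and a.e., by (R$_3$). If $R_i=\infty$, this function is at most $\eta$ for small $\eta$, since $\delta_i(J)$ is at positive distance from $E$. By (2.1),

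$$
\|(L\mu_\eta)(a)-y\|+\Lambda[L\mu_\eta]\longrightarrow0. \tag{3.6}
$$

*Step 3. The fixed point.* The reduction to a compact set of targets used here is classical; compare [19]. We may assume that $\Pi$ is onto. Let $\iota$ be a linear right inverse, and put

$$
\varepsilon'=\frac{\varepsilon}{2(1+\|\iota\|\|\Pi\|)},\qquad \mathcal D=\{x\in\mathbb R^n:\|x\|\le2\varepsilon'\|\Pi\|\}.
$$

The set $\{z-\Phi(k)(a):k\in\Omega\}$ is compact. A Schauder projection [10] therefore gives a continuous map $c_0$ from $\Omega$ into a finite-dimensional subspace of $Y$ such that

$$
\|c_0(k)-z+\Phi(k)(a)\|\le\varepsilon'.
$$

Write $c_0(k)+\iota x=\sum_lc_l(k,x)y_l$, with finitely many fixed vectors $y_l$ and bounded continuous coefficients on $\Omega\times\mathcal D$.

Apply (3.6) to each $y_l$. We obtain smooth controls $\mu_l$, with the required support, such that $\mu_{k,x}=\sum_lc_l(k,x)\mu_l$ satisfies

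$$
\|(L\mu_{k,x})(a)-c_0(k)-\iota x\|+\Lambda[L\mu_{k,x}]\le\varepsilon'\qquad\text{on }\Omega\times\mathcal D .
$$

Put $u_{k,x}=\Phi(k+L\mu_{k,x})$. By (3.5),

$$
\|u_{k,x}(a)-z-\iota x\|\le2\varepsilon'. \tag{3.7}
$$

Consequently the continuous map

$$
(k,x)\longmapsto\big(N_cu_{k,x},\ -\Pi(u_{k,x}(a)-z-\iota x)\big)
$$

sends the compact convex set $\Omega\times\mathcal D$ into itself. Let $(k,x)$ be a fixed point, and let $u=u_{k,x}$. The first component shows that $u$ is a mild solution for the control $\mu_{k,x}$. The second gives $\Pi u(a)=\Pi z$. By (3.7), $\|u(a)-z\|\le2\varepsilon'+\|\iota x\|\le\varepsilon$.

*Step 4. The equivalence.* If all $R_i$ are finite, then $F$ and $h$ are bounded. Hence $\|u(a)-(L\mu)(a)\|\le C$ for all controls and mild solutions. If the semilinear system is approximately controllable, every point of $Y$ is thus within distance $C+1$ of the linear subspace $\{(L\mu)(a)\}$. By scaling, this subspace is dense. Its density implies (C) by Lemma 2.4, and (C) implies approximate controllability of (1.1)–(1.2) by Step 3. ∎

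**Corollary 3.6.** *Assume (H$_1$), (H$_4$) and $F=h=0$, and let $a>0$ be arbitrary. If the linear system is approximately controllable, then (3.4) can be achieved with a continuous control.*

*Proof.* We can take $\ell_i=\ell_i'=0$, so that $[b]=0$ for all $b$. Controls satisfying (3.6) now exist by assumption, and Step 3 applies. ∎

**Remark 3.7.** For a compact semigroup, the last condition in (H$_4$) is automatic. Corollary 3.6 thus contains the controllability theorem of [6], and extends it to Banach spaces and all $0<\alpha<1$. We read that theorem with two properties on which its proof relies. The nonlinear terms are continuous on the space of continuous trajectories, and $\mu\mapsto(L\mu)(a)$ is bounded on $L^2(J,U)$. By the second property, continuous controls and $L^2$ controls give the same closure of the linear reachable set.

## 4. Examples

### 4.1. Diffusion on the line with one scalar control

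Let $0<\alpha<1$, $0<a<\pi/2$ and $m\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$. Consider, for $x\in\mathbb R$,

$$
{}^C\partial_t^\alpha u-u_{xx}=m(x)\sin\big(u_x(x,t)+u(x,\sin t)\big)+e^{-x^2}\mu(\sin t)+xe^{-x^2}\mu(\sin(t/2)).
$$

Impose (1.2) with right side $\sum_kc_ku(\cdot,\tau_k)$, a finite sum in which $\tau_k\in(0,a)\setminus\{a/2\}$ and $\sum_k|c_k|$ is small.

Take $X=L^2(\mathbb R)$, $Y=H^1(\mathbb R)$, $\kappa=1/2$ and $U=\mathbb R$, and extend the delays to $[0,\infty)$ by taking absolute values. The semigroup is not compact. Hypotheses (H$_1$)–(H$_4$) hold, with $R_i=\infty$ only for the constant arguments $\tau_k$. The echo set is $\{a/2,a\}$, and $a$ is regular by Theorem 3.3(3).

To check (C), put $b_1=e^{-x^2}$ and $b_2=xe^{-x^2}$, and let $\varphi$ be orthogonal to all $Q(\theta)b_j$. Then

$$
\int_{\mathbb R}e^{-\theta k^2}\,\widehat b_j(k)\,\overline{\widehat\varphi(k)}\,dk=0\qquad(\theta>0).
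$$

By uniqueness of the Laplace transform, the even part of $\widehat b_j\overline{\widehat\varphi}$ vanishes. Now $\widehat b_1$ is even, $\widehat b_2$ is odd, and both are nonzero for $k\ne0$. Hence $\varphi=0$.

Theorem 3.5 gives (3.4) in $H^1(\mathbb R)$. By parity, neither channel satisfies (C) alone.

### 4.2. The theorem fails for $\alpha=1$

In the remaining examples $Y=X$, $u_0=0$ and $h=F_c=h_c=0$. Let $H=L^2(0,1)$, and let $\varrho$ be a Lipschitz retraction of its closed unit ball onto the unit sphere. Put $\Theta(v)=\varrho(v)-v$ on the ball and $\Theta(v)=0$ outside it. Then $\Theta$ is bounded and Lipschitz, and

$$
\|v+\Theta(v)\|\ge1\qquad(v\in H). \tag{4.1}
$$

Let $\alpha=1$, $a=4$, $q=1$ and $\sigma_1(t)=t$. Let $Q$ be the right shift on $X=L^2(0,4)$, and let $B_1:H\to X$ be extension by zero. A function orthogonal to $Q(\theta)B_1H$ for all $\theta\in[0,4]$ vanishes, so the linear system is approximately controllable.

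For $1\le t\le4$, define $\Pi_t:X\to H$ by $(\Pi_tw)(x)=w(x+t-1)$. Take $\delta_1(t)=(t-1)_+$; the time $4$ is regular. Let $F=0$ for $t<3$, and

$$
F(t,w)=\Pi_t^*\,\Theta(\Pi_{t-1}w)\qquad(3\le t\le4).
$$

For $2\le s\le t\le4$ we have $\Pi_tQ(t-s)=\Pi_s$, $\Pi_sB_1=0$ and $\Pi_s\Pi_s^*=I$. By the variation of constants formula, $\Pi_tu(t)$ equals a constant $v$ on $[2,3]$, and $\Pi_4u(4)=v+\Theta(v)$. By (4.1), $\|u(4)\|\ge1$ for every control.

### 4.3. Both parts of the separation condition are needed

Let $\alpha=1/2$, $X=H^2$, $U=H$, $-A(x,y)=(0,x)$ and $B_1\xi=(\xi,0)$. Since $Q(\theta)B_1\xi=(\xi,\theta\xi)$, condition (C) holds. The solution with forcing $(V,f)$ is

$$
x=I^{1/2}V,\qquad y=I^1V+I^{1/2}f. \tag{4.2}
$$

Let $a>3$ be arbitrary, and consider two choices:

- **(a)** $q=1$ and $\sigma_1(t)=\min\{t,2\}$, so that $\sigma_1'(a)=0$;
- **(b)** $q=2$, $B_2=-B_1$, $\sigma_1(t)=t$ and $\sigma_2(t)=\min\{t,(2t-2)_+\}$, so that $\sigma_1(a)=\sigma_2(a)$.

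The linear system is approximately controllable in case (a) by Lemma 2.4. In case (b), controls supported in $(0,2)$ give

$$
x(a)=\frac1{\sqrt\pi}\int_0^2\Big[(a-s)^{-1/2}-\tfrac12(a-1-s/2)^{-1/2}\Big]\mu(s)\,ds,\qquad y(a)=\frac12\int_0^2\mu(s)\,ds .
$$

The bracket is analytic for $s<a$ and unbounded as $s\to a$, so it is not constant on $(0,2)$. The two kernels are therefore linearly independent, and every state is reachable.

In both cases $V$ is constant on $[2,a]$, so $I^1V$ is affine there. Using the state delays $\min\{t,2\}$ and $\min\{t,3\}$, define

$$
f(t)=c\,1_{[3,a]}(t)\,\Theta(v),\qquad v=y(2)+(a-2)\big(y(3)-y(2)\big),
$$

where $c\,(I^{1/2}1_{[3,a]})(a)=1$. By (4.2), $v=(I^1V)(a)$ and $y(a)=v+\Theta(v)$. So, for every $a>3$, a bounded Lipschitz term destroys approximate controllability.

### 4.4. Exceptional times occur for $C^\infty$ delays

Let $\alpha=1/2$, $a=4$, $U=H$ and $X=H^2\times H^2\times L^2((0,3),H)$. Write the state as $(x_1,y_1,x_2,y_2,w)$. The first two blocks are copies of the system (4.2), driven by $\mu\circ\sigma_1$ and $\mu\circ\sigma_2$. The third block carries the right shift and is driven by $1_{(0,1)}\,\mu(\sigma_3(t))$.

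Condition (C) holds in the first two blocks as above. Suppose that $\varphi$, extended by zero, annihilates the span in the third block. Then $\int_\theta^{\theta+1}\varphi=0$ for all $\theta\ge0$. So $\varphi$ is $1$-periodic on $(0,\infty)$, hence zero. Thus (C) holds.

For $\alpha=1/2$, formula (2.2) becomes

$$
P(r)=\frac1{2\sqrt\pi\,r^{3/2}}\int_0^\infty\theta\,e^{-\theta^2/(4r)}Q(\theta)\,d\theta .
$$

For the scalar shift on $L^2(0,3)$, put

$$
p_0(r)=\langle P(r)1_{(0,1)},1_{(2,3)}\rangle,\qquad p_1(r)=\langle P(r)1_{(2,3)},1_{(2,3)}\rangle .
$$

The function $\langle Q(\theta)1_{(0,1)},1_{(2,3)}\rangle$ is nonnegative, is supported in $[1,3]$, and has integral $1$. Hence $p_0\ge0$, $\int_0^\infty p_0=1$, and $p_0$, extended by zero, is $C^\infty$ on $\mathbb R$. Also $p_1(r)>0$ for $r>0$.

Put $k(s)=4p_0(4-4s)$, which vanishes for $s\ge1$. Take $\sigma_1(t)=t$ and $\sigma_3(t)=t/4$, and let $\sigma_2$ be the inverse of $s\mapsto2s+\int_0^sk$. These delays are $C^\infty$, have positive derivatives, and satisfy $\sigma_j(t)\le t$. Moreover $\sigma_2(3)\ge1$ and

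$$
\sigma_3(4)=1<\sigma_2(4)\le2<\sigma_1(4).
$$

So $a=4$ is separated, and the linear system is approximately controllable by Lemma 2.4.

Let $v=\int_0^1k(s)\mu(s)\,ds$. By (4.2) and a change of variables,

$$
y_1(t)=\int_0^t\mu(s)\,ds,\qquad y_2(t)=\int_0^{\sigma_2(t)}(2+k(s))\mu(s)\,ds .
$$

Therefore $y_2(t)-2y_1(\sigma_2(t))=v$ for $3\le t\le4$. Add to the third block the bounded Lipschitz term

$$
c\,1_{[3,4]}(t)\,1_{(2,3)}\,\Theta\big(y_2(t)-2y_1(\sigma_2(t))\big),\qquad c=\Big(\int_0^1p_1\Big)^{-1}.
$$

Its state delays are $t$ and $\sigma_2(t)$, so (R$_3$) holds. For every control,

$$
\int_2^3w(x,4)\,dx=\int_0^4p_0(4-t)\mu(t/4)\,dt+\Theta(v)=v+\Theta(v).
$$

By (4.1), the semilinear system is not approximately controllable on $[0,4]$. Thus "regular" cannot be replaced by "separated" in Theorem 3.5, and "real-analytic" cannot be replaced by "$C^\infty$" in Theorem 3.3(3).

## References

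1. W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander, *Vector-valued Laplace Transforms and Cauchy Problems*, 2nd ed., Birkhäuser, 2011.
2. M. Aydin, Controllability of nonlinear fractional systems with multiple state and control delays, *J. Nonlinear Model. Anal.* 7 (2025), 1965–1981.
3. E. Bajlekova, *Fractional Evolution Equations in Banach Spaces*, Ph.D. thesis, Eindhoven University of Technology, 2001.
4. A. E. Bashirov and N. Ghahramanlou, On partial approximate controllability of semilinear systems, *Cogent Engineering* 1 (2014), 965947.
5. Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.* 88 (1983), 439–445.
6. A. Debbouche and D. F. M. Torres, Approximate controllability of fractional nonlocal delay semilinear systems in Hilbert spaces, *Internat. J. Control* 86 (2013), 1577–1585.
7. Z. Fan, Approximate controllability of fractional differential equations via resolvent operators, *Adv. Difference Equ.* 2014, Article 54.
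8. J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, *Invent. Math.* 4 (1967), 118–138.
9. K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, *Appl. Anal.* 93 (2014), 1793–1810.
10. A. Granas and J. Dugundji, *Fixed Point Theory*, Springer, 2003.
11. H. R. Henríquez and M. F. Pinaud, Controllability of time-varying lumped semilinear systems, arXiv:2608.31131.
12. J. Klamka, Controllability of semilinear systems with multiple variable delays in control, *Mathematics* 8 (2020), 1955.
13. G. Leoni, *A First Course in Sobolev Spaces*, American Mathematical Society, 2009.
14. X. Li, Z. Liu and C. C. Tisdell, Approximate controllability of fractional control systems with time delay using the sequence method, *Electron. J. Differential Equations* 2017, No. 272.
15. N. I. Mahmudov, Approximate controllability of fractional neutral evolution equations in Banach spaces, *Abstr. Appl. Anal.* 2013, Article 531894.
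16. N. I. Mahmudov, Partial-approximate controllability of nonlocal fractional evolution equations via approximating method, arXiv:1711.05956.
17. N. I. Mahmudov, Finite-approximate controllability of fractional evolution equations: variational approach, *Fract. Calc. Appl. Anal.* 21 (2018), 919–936.
18. K. Naito, Controllability of semilinear control systems dominated by the linear part, *SIAM J. Control Optim.* 25 (1987), 715–722.
19. T. I. Seidman, Invariance of the reachable set under nonlinear perturbations, *SIAM J. Control Optim.* 25 (1987), 1173–1191.
20. Y.-T. Siu, Noetherianness of rings of holomorphic functions on Stein compact subsets, *Proc. Amer. Math. Soc.* 21 (1969), 483–489.
21. Y. Zhou and F. Jiao, Existence of mild solutions for fractional neutral evolution equations, *Comput. Math. Appl.* 59 (2010), 1063–1077.
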